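# Feedforward Controller Synthesis with Near-Minimal Margins for Switched Linear Stochastic Systems under Temporal Logic Safety Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedforward synthesis for switched linear systems with a prescribed switching schedule, additive Brownian noise and an ellipsoid of initial states. The specification is a conjunction of metric temporal logic (MTL) "always" constraints on linear predicates. It must hold in continuous time, from every initial state, with probability at least $1-\epsilon\ge 3/4$. Xu, Julius, Topcu and Chow approach this problem by tightening each predicate by a margin. Their margin, like those from later ellipsoidal tubes, can be too large by an unbounded factor. For polytopic input bounds and a convex quadratic cost, we give a deterministic algorithm that chooses the margin and the input together. It never returns an unsafe input. It succeeds whenever some input within the cost budget tolerates $1+\eta$ times the uncertainty with slack $\delta$. In any dimension its running time is $L^{O(\eta^{-2}\log(1/\eta))}$, where $L$ bounds the encoding length, the magnitudes of the data and transition matrices, and $1/\delta$. A randomized version takes time $L^{O(\eta^{-2})}$. Under the randomized Gap Exponential Time Hypothesis, an exponent of this order is necessary.

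## I. Introduction

A power grid with much wind generation must recover from faults while its supply fluctuates at random. The recovery requirements have deadlines: for example, the frequency must always stay in a wide band and must be inside a narrower band after two seconds. Temporal logic expresses such requirements, and a controller should meet them with a certified probability.

Xu, Julius, Topcu and Chow [1, Theorem 1] design the input for the noise-free trajectory after moving each constraint inward by a margin. Any excess in this margin costs control effort and may make the design infeasible. We ask how close to the necessary margins an efficient method can get.

### A. Related Works

The margin of [1] comes from a quadratic stochastic bisimulation function, following [2]. It is the sum of an initial-state term and a noise term proportional to $\sqrt{T/\epsilon}$, where $T$ is the horizon. Sharper containment estimates appear in [3]–[5]. In particular, the tubes of Liu, Jafarpour and Chen [4] depend on the dimension $n$ and the risk through $\sqrt{n+\log(1/\epsilon)}$. Ma, Liu, Chou and Chen [6] use such tubes for temporal logic synthesis. These works cover nonlinear dynamics, which we do not. For linear dynamics they give sufficient conditions that can lose an unbounded factor (Section V).

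The exact chance constraint is convex by Prékopa's theorem [7], but it is hard to evaluate. Risk allocation [8] and convex surrogates [9] are conservative. Sample approximation [10] is randomized and concerns one distribution, whereas we have one for each initial state. State-space grids, as in [11], grow exponentially with the dimension.

The closest work in technique is Meka's deterministic approximation scheme for the expected supremum of a finite Gaussian process [12]. We take from it the plan of reducing the dimension and then summing over a lattice. Our treatment of initial states uses Maurey's sampling argument [13], whose algorithmic use appears in [14]. The lower bound uses two known devices: grouping clauses into blocks, as in [15], and enforcing consistency by an orthogonal projection, as in [16].

### B. Contributions and Advantages

All results concern feedforward inputs, the linear model and MTL fragment of [1], and $\epsilon\le1/4$. Inputs lie in a polytope and the cost is convex quadratic.

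**1. Synthesis with margins that are sufficient and nearly necessary:** Theorem 1 gives the probabilistic guarantee sought in [1, Theorem 1], together with a converse. Up to a factor $1+\eta$ and an additive $\delta$, it does as well as every valid margin, however that margin was obtained. For fixed $\eta$, the algorithm is deterministic and polynomial in the size $L$ defined in Section II, in which the risk enters only through its encoding length. To our knowledge, this is the first such guarantee in arbitrary dimension. The main steps beyond [12] are a comparison inequality that preserves the risk level exactly, and a way to extract valid cutting planes from a lattice model that is not log-concave.

**2. A matching lower bound on the running time:** Under the randomized Gap Exponential Time Hypothesis, the exponent of $L$ must be $\Omega(\eta^{-2})$ (Theorem 2). Our randomized algorithm attains this order. The deterministic one attains it up to a factor $\log(1/\eta)$.

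## II. Preliminaries

### A. Switched Stochastic Control Systems

The modes $q$ follow a prescribed finite schedule on $[0,T]$. In mode $q$,
$$dx=(A_qx+B_qu)\,dt+\Sigma_q\,dw, \tag{1}$$
where $x\in\mathbb R^n$ and $w$ is a standard Brownian motion. The initial set is $\mathcal X_0=\{x_0^*+E\xi:|\xi|\le1\}$, where $|\cdot|$ is the Euclidean norm and $E$ may be singular.

An *input* is a deterministic measurable function $u:[0,T]\to\mathcal V$, where $\mathcal V$ is a nonempty bounded polytope given by inequalities. Its cost is $J(u)=\int_0^T\ell(u(t))\,dt$, with $\ell$ a convex polynomial of degree at most two. The *nominal trajectory* $x^*(t;u)$ solves (1) from $x_0^*$ without noise. With $\Psi$ the transition matrix,
$$x(t)=x^*(t;u)+\Psi(t,0)E\xi+Z(t),\qquad Z(t)=\int_0^t\Psi(t,r)\Sigma_{q(r)}\,dw(r).$$

### B. Metric Temporal Logic (MTL)

The formula $\Box_I\pi$ says that $\pi$ holds at all times in $I$. We consider
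$$\varphi=\bigwedge_{j=1}^m\Box_{[\tau_j,T]}\big(a_j^Tx+c_j^Tu\le b_j\big),\qquad 0\le\tau_j\le T. \tag{2}$$
This is the fragment of [1], without the requirement that the regions be nested. An input is *safe* if, from each initial state in $\mathcal X_0$, the trajectory satisfies $\varphi$ with probability at least $1-\epsilon$.

Put $D_j(t;\xi)=a_j^T(\Psi(t,0)E\xi+Z(t))$.

**Definition 1 (Valid margin).** A *margin* $\Delta$ is a family of functions $\Delta_j:[\tau_j,T]\to\mathbb R$. The modified formula $\varphi_\Delta$ has $b_j-\Delta_j(t)$ in place of $b_j$. The margin is *valid* if for every $|\xi|\le1$,
$$\mathbb P\{D_j(t;\xi)\le\Delta_j(t)\text{ for all }j\text{ and }t\in[\tau_j,T]\}\ge1-\epsilon .$$

The event is measurable because it describes a closed set of continuous paths. An input is safe if and only if its nominal trajectory satisfies $\varphi_\Delta$ for some valid $\Delta$. For "only if", take $\Delta$ to be the nominal slack.

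All data are rational, including a cost budget $J_0$ and tolerances $\eta,\delta$. We are given an integer $\Gamma\ge2$ that bounds

- $T$ and the norms of $A_q,B_q,\Sigma_q,E,x_0^*,a_j,b_j,c_j$,
- the norms of the points of $\mathcal V$, and
- $\|\Psi(t,r)\|$ for $0\le r\le t\le T$.

No stability is assumed. The *size* of an instance is
$$L=(\text{binary encoding length})+\Gamma+\lceil1/\delta\rceil .$$
Running times count bit operations.

### C. Known Results

Let $G$ be a standard Gaussian vector of the appropriate dimension. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $\zeta_p=\bar\Phi^{-1}(p)$. The function $\bar\Phi(t)e^{t^2/2}$ is decreasing. Inequalities between vectors are componentwise.

- **Isoperimetry [17].** If $\mathbb P(G\in\mathcal K)\ge\Phi(t)$, then $\mathbb P(\operatorname{dist}(G,\mathcal K)\le r)\ge\Phi(t+r)$ for $r\ge0$.
- **Ehrhard [18].** On convex sets of positive measure, $\mathcal K\mapsto\Phi^{-1}(\mathbb P(G\in\mathcal K))$ is concave under Minkowski combinations.
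- **Prékopa [7].** If $Y$ is a linear image of a vector with a log-concave density, then $y\mapsto\mathbb P(Y\le y)$ is log-concave.
- **Slepian [19].** If $Y,Y'$ are centered Gaussian vectors with unit variances and $\mathbb EY_iY_j\ge\mathbb EY_i'Y_j'$ for all $i,j$, then $\mathbb P(Y\le z)\ge\mathbb P(Y'\le z)$ for all $z$.
- **Dimension reduction [20].** Given $N$ vectors, one can compute a linear map into dimension $O(\eta^{-2}\log N)$ that preserves their squared norms within factors $1\pm\eta$. The computation is deterministic and polynomial in the input length and $1/\eta$.
- **Uniform sampling [21].** For a class of events of VC dimension at most $N$, $\mathrm{poly}(N,L,1/\alpha)$ samples estimate all their probabilities within $\alpha$, except with probability $2^{-L}$.
- **Ellipsoid method [22, Theorem 3.2.1].** Let $\mathcal K\subset\mathbb R^N$ be closed, convex and contained in the centered ball of radius $r_1$. The method makes $\mathrm{poly}(N,|\log r_0|,|\log r_1|)$ queries of polynomial length, in oracle-polynomial time. If every query receives a cut, then $\mathcal K$ contains no cube of side $r_0$.

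Here a *cut* for $\mathcal K$ at $s$ is a rational $y\ne0$ with $y^Ts'\ge y^Ts$ for all $s'\in\mathcal K$.

## III. Valid Margins for Finitely Many Constraints

In this section $0<\epsilon\le1/4$, and $1/\eta$ is an integer larger than a suitable absolute constant. All constants $C,C_1,\dots$ and those in $O(\cdot)$ are absolute. In algorithmic statements, the data and queries are rational, of length $L^{O(1)}$.

For unit vectors $v_1,\dots,v_N$, with $N\ge2$, define the risk
$$R(z)=\mathbb P\{v_i^TG>z_i\text{ for some }i\}.$$

### A. Dilation and Comparison

**Proposition 1.** If $R(z)\le p\le1/3$, then $z_i\ge\zeta_p>0$ for all $i$, and $R(\lambda z)\le p\,e^{-(\lambda^2-1)/12}$ for $\lambda\ge1$.

*Proof.* The first claim follows by considering one constraint. Hence the polyhedron with thresholds $\lambda z$ contains the $(\lambda-1)\zeta_p$-neighbourhood of the one with thresholds $z$. Isoperimetry gives $R(\lambda z)\le\bar\Phi(\lambda\zeta_p)\le pe^{-(\lambda^2-1)\zeta_p^2/2}$. Finally, $\zeta_p^2\ge\zeta_{1/3}^2>1/6$. ∎

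For $z>0$, continuity and Proposition 1 give a unique $Q=Q(z)>0$ with $R(Qz)=\epsilon$. For $0\le c<1$,
$$R((1+c)Qz)\le\epsilon e^{-c/6},\qquad R((1-c)Qz)\ge\epsilon e^{c/6}. \tag{3}$$
The first inequality is immediate. For the second, either the left side exceeds $1/3\ge\epsilon e^{1/6}$, or Proposition 1 applies with $\lambda=1/(1-c)$.

**Proposition 2.** Let $\tilde R$ be the risk of unit vectors $\tilde v_1,\dots,\tilde v_N$ in any dimension. Suppose $\kappa\ge1$ and $|v_i-v_j|\le\kappa|\tilde v_i-\tilde v_j|$ for all $i,j$. Then $\tilde R(z)\le\epsilon$ implies $R(\kappa z)\le\epsilon$.

*Proof.* Let $\beta=\sqrt{1-\kappa^{-2}}$ and $Y_i=\kappa^{-1}v_i^TG+\beta g$, where $g$ is an independent standard normal variable. The $Y_i$ have unit variance and $\mathbb E(Y_i-Y_j)^2\le|\tilde v_i-\tilde v_j|^2$. Slepian's inequality gives $\mathbb P(Y\le z)\ge1-\epsilon$.

By Ehrhard's inequality,
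$$\Theta(t)=\Phi^{-1}\big(\mathbb P\{\kappa^{-1}v_i^TG\le z_i-\beta t\text{ for all }i\}\big)$$
is concave, with the value $-\infty$ allowed. It is finite near $0$ because $z>0$. So $\Theta(t)\le\Theta(0)+ct$ for some $c$ and all $t$, and
$$1-\epsilon\le\mathbb E\,\Phi(\Theta(g))\le\mathbb E\,\Phi(\Theta(0)+cg)=\Phi\big(\Theta(0)/\sqrt{1+c^2}\big).$$
Since $\zeta_\epsilon>0$, it follows that $\Theta(0)\ge\zeta_\epsilon$, which is the claim. ∎

### B. Scenario Models

Put $\rho=\eta^7$.

**Definition 2 (Scenario model).** Let $\hat G$ be a finitely supported random vector with rational values and probabilities. Let $\hat R$ be the risk with $\hat G$ in place of $G$. We call $\hat G$ a *scenario model* if, for all $z\in\mathbb R^N$ and all $a$ with $R(a)\le\epsilon$,
$$\hat R(z+\rho a)\le R(z)+\rho\epsilon,\qquad R(z+\rho a)\le\hat R(z)+\rho\epsilon. \tag{4}$$

**Proposition 3.** Let $v_i\in\mathbb R^k$, with $k\ge\log(8/(\rho\epsilon))$. A scenario model with $|\hat G|\le4\sqrt k$ can be constructed

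(a) deterministically, in time $(1/\eta)^{O(k)}L^{O(1)}$;

(b) with failure probability at most $2^{-L}$, in time $\mathrm{poly}(k,L,1/\eta,1/\epsilon)$.

*Proof.* Let $\beta=\rho^2/2$, and let $\bar G$ be $G$ rounded to the nearest point of $\beta\mathbb Z^k$. The error $X=G-\bar G$ has independent symmetric coordinates bounded by $\beta/2<\beta\sqrt{2/\pi}$. For convex $F$, coordinatewise convexity and then conditional Jensen give
$$\mathbb EF(X)\le\mathbb EF\big(\beta\sqrt{2/\pi}\,\operatorname{sign}G\big)\le\mathbb EF(\beta G).$$
Let $R(a)\le\epsilon$ and $f(x)=\max_iv_i^Tx/a_i$. By Markov's inequality and Proposition 1,
$$\mathbb P\{f(\pm X)>\rho\}\le\mathbb E\big(2f(X)/\rho-1\big)_+\le\mathbb E\big(\rho f(G)-1\big)_+=\rho\int_{1/\rho}^\infty R(\lambda a)\,d\lambda\le\frac{\rho\epsilon}2 .$$
Thus $\bar G$ satisfies (4) with additive error $\rho\epsilon/2$.

Replace the law of each coordinate by a finitely supported law with dyadic probabilities, changing the joint law by at most $\rho\epsilon/8$ in total variation. Then send all outcomes of norm above $4\sqrt k$ to the origin. Since $\mathbb P(|G|>3\sqrt k)\le e^{-2k}\le\rho\epsilon/8$, the total change is at most $\rho\epsilon/4$. By comparing volumes, at most $(C/\beta)^k$ lattice points remain. Enumerating them proves (a).

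For (b), sample this last law coordinate by coordinate and take the empirical distribution. The relevant events are preimages of orthants of $\mathbb R^N$, so they have VC dimension at most $N$. Uniform sampling with $\alpha=\rho\epsilon/4$ completes the proof. ∎

### C. Cuts for One Initial State

The set $\{R\le\epsilon\}$ is convex, but $\{\hat R\le\epsilon\}$ need not be. The next proposition nevertheless obtains valid cuts from $\hat G$.

**Proposition 4.** There is a deterministic procedure that, given $z>0$, either certifies $R((1+C\eta)z)\le\epsilon$ or returns a cut for $\{R\le\epsilon\}$ at $z$. It takes time $L^{O(\eta^{-2}\log(1/\eta))}$. A randomized version takes time $L^{O(1/\eta)}$ and, with probability at least $1-2^{-L}$, is correct for all queries simultaneously.

*Proof.* It suffices to compute $\hat Q$ and $\mu\ge0$, with $\sum_i\mu_i\le1$, such that
$$\hat Q=(1+O(\eta))Q(z),\qquad \sum_i\mu_i\frac{z_i'}{z_i}\ge(1-O(\eta))Q(z)\quad\text{whenever }R(z')\le\epsilon. \tag{5}$$
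Indeed, fix a large constant $C'$. If $\hat Q\le1+C'\eta$, we certify. Otherwise $y_i=\mu_i/z_i$ satisfies $y^Tz'\ge1\ge y^Tz$.

*Step 1: very small risks.* Suppose $\epsilon\le N^{-1/\eta}$. A single constraint and the union bound give
$$\zeta_\epsilon\le Q(z)\min_iz_i\le\zeta_{\epsilon/N}\le(\zeta_\epsilon^2+2\log N)^{1/2}.$$
The ratio $\zeta_\epsilon^2/\log(1/\epsilon)$ is bounded below by a positive constant on $(0,1/4]$, so the right side is $(1+O(\eta))\zeta_\epsilon$. Then (5) holds with $\hat Q$ a rational approximation of $\zeta_\epsilon/\min_iz_i$, and $\mu$ a unit mass at a minimizing index. From now on, $\epsilon>N^{-1/\eta}$.

*Step 2: obtaining a scenario model.* The randomized version uses Proposition 3(b) once. The deterministic version first reduces the dimension.

For $v_i\ne v_j$, let $d_{ij}$ be a rational multiple of $v_i-v_j$ with norm in $[1,2]$. Let $F$ be the dimension-reducing map for all the vectors $v_i$, $d_{ij}$ and $d_{ij}\pm(v_i+v_j)$. Since $d_{ij}\perp v_i+v_j$, polarization gives $\langle Fd_{ij},F(v_i+v_j)\rangle=O(\eta)$. Hence $|Fv_i|-|Fv_j|=O(\eta)|v_i-v_j|$. The identity
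$$\left|\frac a{|a|}-\frac b{|b|}\right|^2=\frac{|a-b|^2-(|a|-|b|)^2}{|a||b|}$$
shows that the vectors $Fv_i/|Fv_i|$ have mutual distances $(1+O(\eta))|v_i-v_j|$.

Using stereographic coordinates, round these to rational unit vectors $\tilde v_i$. Round equal vectors equally, with errors at most $\eta$ times the least nonzero distance. Proposition 2 now applies in both directions with $\kappa=1+O(\eta)$. So (5) for the $\tilde v_i$ implies (5) for the $v_i$.

We may therefore replace $v_i$ by $\tilde v_i$. After padding with zero coordinates, Proposition 3(a) applies with $k=O(\eta^{-2}\log N)$. The remaining steps take time polynomial in $L$, $1/\eta$ and the size of the model.

*Step 3: estimating $Q$.* Let $f=\max_iv_i^T\hat G/z_i$, and let $I$ be the first maximizing index. By sorting the values of $f$, find the least $\hat Q$ with $\hat R(\hat Qz)\le\epsilon$. From (3), and (4) with $a=Qz$,
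$$\hat R((1+13\rho)Qz)\le(e^{-2\rho}+\rho)\epsilon\le\epsilon,\qquad \hat R((1-13\rho)Qz)\ge(e^{2\rho}-\rho)\epsilon>\epsilon .$$
Thus $|\hat Q/Q-1|\le13\rho$. Statement (5) is unaffected by rescaling $z$, so assume $\hat Q=1$. Then $Q=1+O(\rho)$ and $R(2z)\le\epsilon$.

*Step 4: defining $\mu$.* Let $\omega=\eta^2$, and let $\mathcal E$ be an independent exponential variable of mean one. Define the smoothed risks
$$S(y)=\mathbb E\,R(y+\omega\mathcal Ez),\qquad \hat S(y)=\mathbb E\,\hat R(y+\omega\mathcal Ez).$$
By Prékopa's theorem, $1-S$ is log-concave. By (4) with $a=2z$,
$$\hat S(y+2\rho z)\le S(y)+\rho\epsilon,\qquad S(y+2\rho z)\le\hat S(y)+\rho\epsilon. \tag{6}$$
Integrating over $\mathcal E$ gives
$$\hat S(y)=\mathbb E\,\psi\Big(\max_i\frac{v_i^T\hat G-y_i}{z_i}\Big),\qquad\psi(t)=1-e^{-t_+/\omega}. \tag{7}$$

We have $\hat S(z)\le\epsilon$. Restricting to $\omega\mathcal E\le\eta$ and using (6) and (3),
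$$\hat S((1-20\eta)z)\ge(1-e^{-1/\eta})R((1-18\eta)Qz)-\rho\epsilon>(1+2\eta)\epsilon .$$
The map $\lambda\mapsto\hat S(\lambda z)$ is monotone and $1/\omega$-Lipschitz. Bisection therefore finds a rational $\lambda\in[1-20\eta,1]$ with
$$(1+\eta)\epsilon\le\hat S(\lambda z)\le(1+2\eta)\epsilon .$$
Set
$$W=\mathbf 1\{f>\lambda\}\,e^{-(f-\lambda)/\omega},\qquad \mu_i=\frac{\mathbb E[W\mathbf 1\{I=i\}]}{\mathbb EW}.$$
The denominator is positive because $\hat S(\lambda z)>0$.

*Step 5: validity.* Let $R(z')\le\epsilon$, and put $z_i''=\min(z_i',z_i/\eta)>0$. Proposition 1, applied to $2z$, gives
$$S(z'')\le R(z')+R(z/\eta)\le(1+\eta/2)\epsilon .$$
Put $p=\hat S(\lambda z)+\rho\epsilon\le1/3$. Then $S(z'')\le p-\eta\epsilon/2$, and $S((\lambda+2\rho)z)\le p$ by (6).

Let $\theta=\eta^5$ and $y=(1-\theta)(\lambda+2\rho)z+\theta z''$. Log-concavity gives
$$1-S(y)\ge(1-p)\Big(1+\frac{\eta\epsilon}{2(1-p)}\Big)^{\theta}\ge1-p+\frac{\theta\eta\epsilon}4 .$$
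Since $2\rho\le\theta\eta/4$, (6) yields $\hat S(y+2\rho z)\le\hat S(\lambda z)$.

Put $d_i=\theta(z_i''/z_i-\lambda)+4\rho$. Then $y_i+2\rho z_i\le(\lambda+d_i)z_i$ and $|d_i|\le2\eta^4$. Keeping only the index $I$ in (7), we obtain
$$\mathbb E\,\psi(f-\lambda-d_I)\le\hat S(y+2\rho z)\le\mathbb E\,\psi(f-\lambda).$$
For all real $t$ and $d$,
$$\psi(t-d)-\psi(t)\ge\mathbf 1\{t>0\}\,e^{-t/\omega}(1-e^{d/\omega}).$$
Hence $\sum_i\mu_ie^{d_i/\omega}\ge1$. Since $|d_i/\omega|\le2\eta^2$, and $e^t\le1+t+t^2$ on $[-1,1]$, this gives $\sum_i\mu_id_i\ge-4\eta^6$. Therefore
$$\sum_i\mu_i\frac{z_i'}{z_i}\ge\sum_i\mu_i\frac{z_i''}{z_i}\ge\lambda-4\eta-4\eta^2\ge1-25\eta .$$

Finally, round each $\mu_i$ down with relative error at most $\eta$. This needs only polynomially many bits, because $z_i\ge\zeta_\epsilon/2$ gives $f=O(\sqrt k)$. As $z'>0$, (5) follows. ∎

### D. Cuts for All Initial States

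Let $\sigma_i>0$, and let $H$ be a matrix with rows $h_i^T$. Define
$$\bar R(s)=\sup_{|\xi|\le1}\mathbb P\{h_i^T\xi+\sigma_iv_i^TG>s_i\text{ for some }i\},\qquad\mathcal S=\{s:\bar R(s)\le\epsilon\}.$$
Let $\mathcal S_0$ be the corresponding set for $H=0$. Both sets are closed, convex and closed upward. Since $\lambda s-H\xi=\lambda(s-H\xi/\lambda)$, Proposition 1 gives
$$\bar R(s)\le p\le\tfrac13\quad\Longrightarrow\quad\bar R((1+c)s)\le pe^{-c/6}\quad(c\ge0). \tag{8}$$

**Proposition 5.** With at most $N^{1/\eta^2}$ calls to Proposition 4, one can either certify $(1+C_1\eta)s\in\mathcal S$ or find a cut for $\mathcal S$ at a given $s$.

*Proof.* Every $s'\in\mathcal S$ has $s_i'>|h_i|$. So if $s_i\le|h_i|$, the $i$th coordinate vector is a cut. Assume now that $s_i>|h_i|$ for all $i$.

Enumerate all averages $\hat h$ of $\eta^{-2}$ vectors from $\{h_i/s_i\}$, allowing repetitions. For each, choose a rational $\hat\xi$ with $|\hat\xi|\le1$ and $\hat h^T\hat\xi\ge|\hat h|-\eta$. Apply Proposition 4 to $z_i=(s_i-h_i^T\hat\xi)/\sigma_i>0$. A returned cut gives a cut for $\mathcal S_0$ at $s-H\hat\xi$. This is also a cut for $\mathcal S$ at $s$, because $\mathcal S-H\hat\xi\subset\mathcal S_0$.

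Suppose instead that every call certifies. Since $s-H\hat\xi\le2s$,
$$(1+2C\eta)s-H\hat\xi\in\mathcal S_0\quad\text{for every enumerated }\hat\xi .$$
The set $\mathcal S_0$ is an intersection of half-spaces $\{s':y^Ts'\ge c\}$ with $y\ge0$ and $y^Ts=1$. Fix one of them.

The vector $\bar h=H^Ty=\sum_iy_is_i\,(h_i/s_i)$ is a convex combination of vectors of norm at most one. The average of $\eta^{-2}$ independent draws from this combination has mean squared error at most $\eta^2$. So some enumerated $\hat h$ satisfies $|\hat h-\bar h|\le\eta$, and then $\bar h^T\hat\xi\ge|\bar h|-3\eta$. For every $|\xi|\le1$,
$$c\le1+2C\eta-\bar h^T\hat\xi\le1+(2C+3)\eta-\bar h^T\xi=y^T\big((1+(2C+3)\eta)s-H\xi\big).$$
The half-space was arbitrary, so the claim holds with $C_1=2C+3$. ∎

## IV. Stochastic Controller Synthesis

### A. Feedforward Controller Synthesis

**Theorem 1.** Consider system (1) and formula (2), with data as in Section II. Let $0<\epsilon\le1/4$, $0<\eta\le1/2$ and $0<\delta\le1$. There is a deterministic algorithm that runs in time $L^{O(\eta^{-2}\log(1/\eta))}$ and either reports failure or returns a piecewise constant pair $(u,\Delta)$. It has the following properties.

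(i) If a pair is returned, then $J(u)\le J_0$, the margin $\Delta$ is valid, and $x^*(\cdot;u)$ satisfies $\varphi_\Delta$. Hence, from every initial state in $\mathcal X_0$, the stochastic trajectory satisfies $\varphi$ with probability at least $1-\epsilon$.

(ii) A pair is returned whenever there are a measurable input $u'$ with $J(u')\le J_0$ and a valid margin $\Delta'$ such that $x^*(\cdot;u')$ satisfies $\varphi_{(1+\eta)\Delta'+\delta}$.

A randomized algorithm has both properties with probability at least $1-2^{-L}$ and runs in time $L^{O(\eta^{-2})}$.

*Proof.* See Appendix. ∎

The hypothesis of (ii) says exactly that $u'$ meets the budget and stays safe when $E$ and all $\Sigma_q$ are multiplied by $1+\eta$ and each $b_j$ is lowered by $\delta$. If some input tolerates these changes, let $J^*$ be the infimum cost of such inputs. Failure at budget $J_0$ implies $J^*\ge J_0$. Bisection on the budget therefore gives a safe input of cost at most $J^*+\delta$.

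The procedure is summarized below. Its parameters are fixed in the Appendix.

**Algorithm 1. Joint synthesis of margin and input.**

1. Partition $[0,T]$ into cells. Form a finite Gaussian model and the affine nominal slack $\hat s(U)$, where $U$ lists the input values on the cells.
2. Run the ellipsoid method on margin vectors $s$.
3. At each query, minimize $J(U)$ subject to the input bounds and $\hat s(U)\ge\kappa s+2\delta_0$. If the budget cannot be met, return a dual cut to the ellipsoid method.
4. Otherwise apply Proposition 5. If it returns a cut, continue. If it certifies, output $U$ and $\Delta=\kappa s+\delta_0$.
5. If the ellipsoid method ends without an output, report failure.

### B. Lower Bound on the Running Time

In *gap-3SAT* with gap $\gamma$, one must distinguish satisfiable formulas with $n_c$ clauses from those in which every assignment violates at least $\gamma n_c$ clauses. This is NP-hard for some $\gamma>0$ [24]. The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) is due to Dinur and to Manurangsi and Raghavendra; see [15, Conjecture 2.5]. It implies that, for some $c_0,\gamma>0$, no bounded-error algorithm solves gap-3SAT in time $O(2^{c_0n_c})$.

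**Theorem 2.** Fix a rational $\epsilon\in(0,1/4]$.

(a) Assume randomized Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed rational $\eta$, no algorithm running in time $O(L^{c/\eta^2})$ has properties (i) and (ii) with probability at least $2/3$.

(b) Unless P = NP, no deterministic algorithm with these properties runs in time polynomial in $L$ and $1/\eta$.

Both statements already hold for one mode, $A=B=0$ and $\delta=\eta$.

*Proof.* See Appendix. ∎

## V. Comparison with Existing Margins

### A. Case Study I

Let $dx=\sigma\,dw$ in $\mathbb R^n$, $T=1$ and $\varphi=\bigwedge_{j\le n}\Box_{[1,1]}(x_j\le b)$. We exhibit three losses that Theorem 1 avoids.

*Ellipsoidal tubes.* Take $E=0$ and $\sigma=1$. The constant margin $\sqrt{2\log(n/\epsilon)}$ is valid. For every $M\succ0$,
$$\operatorname{tr}M\cdot\max_j(M^{-1})_{jj}\ge n .$$
So the margin of [1] is at least $\sqrt{n/\epsilon}$ on some predicate.

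More generally, suppose that $\mathbb P(G^TMG\le1)\ge3/4$. Since $\mathbb E(G^TMG)^2\le3(\operatorname{tr}M)^2$, the Paley–Zygmund inequality gives $\mathbb P(G^TMG>0.1\operatorname{tr}M)\ge0.27$. Thus $\operatorname{tr}M\le10$. Every centered ellipsoidal tube, including those of [4]–[6], therefore tightens some predicate by at least $\sqrt{n/10}$.

*Adding two margins.* Take $E=I$ and $\sigma=1/\zeta_{\epsilon/n}$, with $\epsilon$ fixed and $n\to\infty$. Adding separate margins for the initial state and the noise gives at least $2-o(1)$ on some predicate, even if each is optimal. Yet $1+2c$ is valid for every fixed $c>0$ and large $n$. Indeed, at most $c^{-2}$ coordinates of $\xi$ exceed $c$, so the risk is at most
$$c^{-2}\bar\Phi(2c/\sigma)+n\bar\Phi((1+c)/\sigma)\to0 .$$

*Risk allocation.* Take $E=0$ and drive all coordinates by the same standard scalar Brownian motion. The margin $\zeta_\epsilon$ is valid. Any division of the risk among the $n$ predicates gives one of them a margin of at least $\zeta_{\epsilon/n}$.

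### B. Case Study II

Theorem 1 competes with valid margins only, and this matters in a comparison with [1]. The margin printed there contains a factor $e^{-\mu t/2}$ that also multiplies the noise term. For $dx=-x\,dt+dw$, the choice $M=\mu=1$ meets the matrix inequality of [1]. With initial set $\{x^2\le r\}$, it gives the terminal margin
$$(\sqrt r+\sqrt{T/\epsilon})\,e^{-T/2}.$$
This tends to zero, while $\operatorname{Var}x(T)\to1/2$. The probability of exceeding it tends to $1/2$, so it is not valid for large $T$. The cause is that the weight $e^{\mu t}$ in the bisimulation function also multiplies the Itô trace term. None of our proofs uses that estimate.

## VI. CONCLUSIONS

For the linear model and safety fragment of [1], with $\epsilon\le1/4$, the conservativeness of feedforward synthesis can be reduced to a factor $1+\eta$ and an additive $\delta$. For fixed $\eta$ this takes deterministic time polynomial in $L$, in any dimension. Under randomized Gap-ETH, the best exponent for randomized algorithms is $\Theta(\eta^{-2})$. Whether the deterministic exponent needs the extra factor $\log(1/\eta)$ remains open. The constants in our exponents are large, and we make no claim about practical running times.

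## APPENDIX

**Proof of Theorem 1:**

We take $\eta$ as in Section III and prove (ii) with $1+C_2\eta$ in place of $1+\eta$. Decreasing $\eta$ by a constant factor then gives the theorem. Put $\delta_0=\delta/7$. A scalar added to a vector is added to each coordinate.

*Step 1: reduction to finitely many constraints.* Partition $[0,T)$ into cells $I_l=[t_l,t_{l+1})$ of length at most $\varsigma$. Choose rational endpoints that include all switching times and all $\tau_j$. Add $\{T\}$ as a last cell. Let $i=(j,l)$ range over the $N$ pairs with $I_l\subset[\tau_j,T]$, repeating a predicate if necessary so that $N\ge2$.

For an input $u$, let $U_l\in\mathcal V$ be its average on $I_l$, or $u(T)$ on the last cell. Identify $U$ with a piecewise constant input. By Jensen's inequality, $J(U)\le J(u)$.

We claim that, for a suitable $\varsigma=L^{-O(1)}$, we can compute in time $L^{O(1)}$ rational affine functions $\hat s_i$, rational vectors $h_i$, rational $\sigma_i>0$ and rational unit vectors $v_i$ with two properties. First, for all inputs $u$, all $i=(j,l)$ and all $t\in I_l$,
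$$|b_j-a_j^Tx^*(t;u)-c_j^TU_l-\hat s_i(U)|\le\delta_0 . \tag{9}$$
Second, $G$ can be coupled with $w$ so that, outside one event of probability at most $\eta\epsilon$,
$$|D_j(t;\xi)-h_i^T\xi-\sigma_iv_i^TG|\le\delta_0\quad\text{for all }i=(j,l),\ t\in I_l,\ |\xi|\le1. \tag{10}$$

For (9), note that $B_{q(t)}$ is constant on each cell and $u-U$ integrates to zero there. Also $\|\partial_r\Psi(t,r)\|\le\Gamma^2$. Variation of constants gives
$$|x^*(t_l;u)-x^*(t_l;U)|\le2\Gamma^5\varsigma .$$
Moreover, $x^*(\cdot;u)$ is $\Gamma^{O(1)}$-Lipschitz. So we can take $\hat s_i$ to be a rational approximation of the affine function $b_j-a_j^Tx^*(t_l;U)-c_j^TU_l$.

For (10), let $Y(t)=\int_0^t\Sigma_{q(r)}\,dw(r)$. Then
$$Z(t)=Y(t)+\int_0^t\Psi(t,r)A_{q(r)}Y(r)\,dr,$$
so $\sup|Z|\le(1+\Gamma^3)\sup|Y|$. Note that $\log(1/(\eta\epsilon))=O(L)$. Apply the reflection principle and a union bound over coordinates and cells. With probability at least $1-\eta\epsilon/2$, we have $\sup|Y|\le L^{O(1)}$, and the oscillation of $Y$ on every cell is at most $L^{O(1)}\sqrt{\varsigma\log(1/\varsigma)}$. Since $dZ=A_qZ\,dt+dY$, a bound of the same form holds for $Z$. Also $\Psi(\cdot,0)E$ is $\Gamma^3$-Lipschitz. For a suitable $\varsigma$, it follows that $|D_j(t;\xi)-D_j(t_l;\xi)|\le\delta_0/2$ on this event.

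On an enlarged probability space, the vector $(a_j^TZ(t_l))_i$ equals $\mathsf C^{1/2}G$, where $\mathsf C$ is its covariance. With probability at least $1-\eta\epsilon/2$, $|G|\le L^{O(1)}$. Approximate row $i$ of $\mathsf C^{1/2}$ by $\sigma_iv_i^T$, and $a_j^T\Psi(t_l,0)E$ by $h_i^T$, with sufficiently small inverse polynomial error. A zero row receives a small positive $\sigma_i$. This proves (10).

All these coefficients come from matrix exponentials with arguments of norm $L^{O(1)}$, their products and integrals, and one positive semidefinite square root. They can be computed to the required precision in time $L^{O(1)}$. The claim follows.

*Step 2: the algorithm.* Let $\mathcal S$ and $\bar R$ be as in Section III-D for these data. Put $\kappa=(1+12\eta)(1+C_1\eta)$ and
$$\mathcal K=\{s\in\mathcal S:\ \hat s(U)\ge\kappa s+2\delta_0\text{ for some }U\text{ with all }U_l\in\mathcal V\text{ and }J(U)\le J_0\}.$$
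This set is closed and convex. It lies in a centered ball of radius $L^{O(1)}$, since $0\le s\le\hat s(U)$ on it. Run the ellipsoid method for $\mathcal K$ with $r_0=\delta_0$.

At a query $s$, line 3 of Algorithm 1 is a rational convex quadratic program. Such programs are exactly solvable in polynomial time [23]. If it is infeasible or its value exceeds $J_0$, a Farkas or Lagrange multiplier $y$ satisfies $y^Ts'<y^Ts$ for every $s'\in\mathcal K$. Then $-y$ is a cut, unless $y=0$, in which case $\mathcal K$ is empty and we report failure. In line 4, any cut for $\mathcal S$ is a cut for $\mathcal K$.

There are $L^{O(1)}$ queries and $N\le L^{O(1)}$. Propositions 4 and 5 give both running times and the error probability of the randomized version.

*Step 3: property (i).* Suppose line 4 certifies $(1+C_1\eta)s\in\mathcal S$. By (8), $\bar R(\kappa s)\le\epsilon e^{-2\eta}$. Define $\Delta_j(t)=\kappa s_{(j,l)}+\delta_0$ for $t\in I_l$. By (10), for every $\xi$ this margin is exceeded with probability at most
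$$\epsilon e^{-2\eta}+\eta\epsilon\le\epsilon .$$
So $\Delta$ is valid. By (9), the nominal slack of the returned input is at least $\hat s_i(U)-\delta_0\ge\Delta_j(t)$. Its cost is at most $J_0$ by line 3.

*Step 4: property (ii).* Choose $C_2$ so that $\kappa(1+6\eta)\le1+C_2\eta\le2$ for small $\eta$. Let $u'$ and $\Delta'$ be as in (ii), and put $s_i'=\inf_{t\in I_l}\Delta_j'(t)$. We have $s'\ge0$, because $D_j(t;0)$ is a centered Gaussian variable and $\epsilon<1/2$.

Validity of $\Delta'$ and (10) give $\bar R(s'+\delta_0)\le(1+\eta)\epsilon$. By (8),
$$s^\circ=(1+6\eta)(s'+\delta_0)\in\mathcal S .$$
Let $U'$ be the cell averages of $u'$, so that $J(U')\le J_0$. Average the nominal constraints over each cell and use (9). This gives
$$\hat s(U')\ge(1+C_2\eta)s'+6\delta_0 .$$
Every $s\in s^\circ+[0,\delta_0]^N$ lies in $\mathcal S$ and satisfies
$$\kappa s+2\delta_0\le(1+C_2\eta)s'+6\delta_0\le\hat s(U').$$
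Thus $\mathcal K$ contains a cube of side $\delta_0$. The ellipsoid method cannot receive a cut at every query, so a pair is returned. ∎

**Proof of Theorem 2:**

*Step 1: the instance.* Take a gap-3SAT formula with three literal occurrences in each clause. Let $K$ be a large integer. Add satisfiable clauses on new variables so that $n_c=3\nu^2K$ for an integer $\nu$. In both applications below this at most doubles $n_c$, and we write $\gamma$ for the resulting gap. Divide the clauses into $K$ equal blocks. Each block has $9\nu^2$ occurrences.

A vector $\alpha\in\{\pm1\}^{3n_c}$ assigns a truth value to the variable at each occurrence. Call it *locally satisfying* if it makes some literal of every clause true. Let $\Pi$ be the rational orthogonal projection of $\mathbb R^{3n_c}$ that averages over the occurrences of each variable.

The state is $(x',x'')\in\mathbb R^{3n_c}\times\mathbb R^K$, with
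$$dx'=0,\qquad dx''=\sigma\,dw,\qquad x'(0)=\xi,\qquad x''(0)=0,\qquad T=1 .$$
The cost and the budget are zero. For each block $k$ and each locally satisfying sign vector $\alpha_k$ on that block, extended by zeros, impose
$$\Box_{[1,1]}\Big(\frac{\langle\alpha_k,\Pi x'\rangle}{3\nu}+x_k''\le b\Big).$$
There are at most $K\,7^{n_c/K}$ predicates. Put $y_k(\xi)=\max_{\alpha_k}\langle\alpha_k,\Pi\xi\rangle/(3\nu)$. The satisfaction probability is
$$\prod_{k=1}^K\Phi\big((b-y_k(\xi))/\sigma\big). \tag{11}$$
By Cauchy–Schwarz on each block, $\sum_ky_k^2\le|\Pi\xi|^2\le1$.

Define $\zeta$ by $\Phi(\zeta)^K=1-\epsilon$, so that $\zeta^2=(2+o(1))\log K$. Choose a rational $\sigma$ with $10\le\sigma\zeta\le11$. Put
$$b_*=\sigma\zeta+(1-\gamma/4)K^{-1/2},$$
and choose a rational $b$ with
$$b_*+\tfrac\gamma8K^{-1/2}\le b<\sigma\zeta+K^{-1/2}.$$

*Step 2: satisfiable formulas.* A satisfying assignment gives a locally satisfying $\alpha$ with $\Pi\alpha=\alpha$. At $\xi=\alpha/|\alpha|$, every $y_k$ equals $K^{-1/2}$. Then (11) is less than $\Phi(\zeta)^K=1-\epsilon$, so no input is safe.

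*Step 3: formulas far from satisfiable.* Let $\alpha$ be locally satisfying. Suppose variable $v$ has $n_v$ occurrences, of which $m_v$ carry the minority sign. Every clause violated by the majority assignment contains a minority occurrence, so $\sum_vm_v\ge\gamma n_c$. Hence
$$|\Pi\alpha|^2=\sum_v\frac{(n_v-2m_v)^2}{n_v}\le\sum_v(n_v-2m_v)\le3n_c(1-2\gamma/3).$$
It follows that $\sum_ky_k(\xi)\le(1-\gamma/3)\sqrt K$ for every $|\xi|\le1$.

Write $(b_*-y_k)/\sigma=\zeta+d_k$. Then
$$\sum_kd_k\ge\frac{\gamma\sqrt K}{12\sigma},\qquad\sum_kd_k^2\le\frac4{\sigma^2},\qquad|d_k|\le\frac2\sigma\le\frac\zeta5 .$$
Let $\chi=-\log\Phi$. We have $-\chi'(\zeta)=K^{-1+o(1)}$ and $\sigma=K^{o(1)}$. Uniformly on $[4\zeta/5,6\zeta/5]$,
$$\chi''(t)=\frac{\Phi'(t)}{\Phi(t)}\Big(t+\frac{\Phi'(t)}{\Phi(t)}\Big)\le K^{-16/25+o(1)} .$$
Taylor's theorem gives, uniformly in $\xi$ and in the formula,
$$\sum_k\chi(\zeta+d_k)-K\chi(\zeta)\le-K^{-1/2+o(1)}+K^{-16/25+o(1)}\le0$$
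for large $K$. Thus the constant margin $b_*$ is valid.

Since $b_*\le12$, we have $(1+\eta)b_*+\delta\le b$ whenever $\delta=\eta\le\gamma/(104\sqrt K)$. The zero nominal trajectory then meets the hypothesis of (ii). Any algorithm with properties (i) and (ii) therefore distinguishes the two cases.

*Step 4: running times.* For (a), fix a small $\eta$ and take $K=\lfloor(\gamma/(104\eta))^2\rfloor$. The bound $\Gamma$ is constant. Both $L$ and the construction time are at most $7^{n_c/K}\mathrm{poly}(n_c)$. An algorithm running in time $O(L^{c/\eta^2})$ would solve gap-3SAT in time
$$2^{O(1/K+c/\gamma^2)\,n_c}\,\mathrm{poly}(n_c).$$
For sufficiently small $c$ and $\eta$, this contradicts Gap-ETH.

For (b), take $\nu=1$, $K=n_c/3$ and $\eta=\delta=1/\lceil104\sqrt K/\gamma\rceil$. The instance is computable in polynomial time, and $L$ and $1/\eta$ are polynomial in $n_c$. The claim follows from the NP-hardness of gap-3SAT. ∎
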